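# Distribution-Preserving Lossy Compression with an Imperfect Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution-preserving codec is built from a generative model, and the model is never exactly right. We study how much of its error a bitstream can undo. The model is any distribution on a compact metric space, and the source is any distribution within $\kappa\ge1$ bits of it in relative entropy. We show that the best worst-case Wasserstein distance between source and reconstruction at rate $R$ is governed by one geometric quantity, which measures how far apart about $2^R$ sets of small model probability can lie. All comparisons allow $O(\log(2\kappa R/\varepsilon))$ extra bits and an additive error of $\varepsilon$ times the diameter.

With shared randomness and an encoder that knows the source, this quantity gives the optimal error up to absolute constants. A codec with neither resource loses an explicit further factor. The factor is constant at rates up to $\kappa^{1-a}$, for fixed $a>0$, and its order is optimal over metric spaces for all $R$ and $\kappa$. For Euclidean distance and rates up to $\kappa$, the same codec attains the optimal distortion of the true source to within seven times its error bound. In the constant-factor regime, $R$ bits of code buy the same realism as $2^R$ training samples. The results are information-theoretic, and we do not claim an efficient construction.

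## 1 Introduction

Tschannen, Agustsson and Lucic [1] proposed distribution-preserving lossy compression (DPLC), in which reconstructions must follow the data distribution at every rate. Their method first trains a generator and then builds a codec around it. Their analysis shows that the distance between the data and the reconstructions, as distributions, equals the error of the generator whatever the rate. Their experiments suggest that more is possible: on CelebA the measured distance falls as the rate grows.

This leaves a basic question open. *How much realism can $R$ bits buy when the generative model is wrong?* The corresponding question for lossless coding has a classical answer: a model that is off by $\kappa$ bits of relative entropy costs $\kappa$ extra bits. For realism, two extremes are understood. At rate zero, the worst-case error is the subject of transportation inequalities [11, 12]. With shared randomness, an encoder that knows the source can remove the error using about $\kappa$ bits on average [8, 9]. Extreme compression lies between the two, since the message may be far shorter than the model's error in bits.

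We answer the question in this regime, for every model on a compact metric space and up to a logarithmic number of extra bits. There is an evident obstruction. If the model has many more than $2^R$ subpopulations that are far from each other, then the decoder cannot serve them all. Our main result is that this is the only obstruction. It determines the error up to a constant factor at rates below $\kappa^{1-a}$, and up to a factor logarithmic in the rate at rates below $\kappa$. The codec sends the cell of a fixed partition and resamples the model inside that cell. The work lies in showing that a lack of separated subpopulations forces a partition into few cells, almost all of which exhibit concentration of measure.

We also bound the distortion of this codec and extend it to sources outside the range of the generator. We show that the same geometric quantity governs learning the source from samples. Finally, we show that the factor lost by the codec has the best possible order among bounds valid on all metric spaces.

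**Outline.** Section 2 states the problem, and Section 3 gives the main results. Section 4 compares bits with shared randomness and with training samples. Section 5 treats sharpness and examples, and Section 6 reviews earlier work. The proofs are in the appendices.

## 2 Problem formulation

**Notation.** Throughout, $(\mathcal X,d)$ is a compact metric space of diameter $\Delta>0$, and all sets are Borel. Logarithms and relative entropies are in base 2, and $C$ denotes an absolute constant. We write $\mu_A$ for $\mu$ conditioned on $A$, and $B^r=\{x:d(x,B)<r\}$. The Wasserstein distance is
$$W_d(P,Q)=\sup_f\,(\mathbb E_Pf-\mathbb E_Qf),$$
where $f$ ranges over 1-Lipschitz functions. The metric has *negative type* if, for all distributions $\alpha,\beta$,
$$2\iint d\;\mathrm d\alpha\,\mathrm d\beta\ \ge\ \iint d\;\mathrm d\alpha\,\mathrm d\alpha+\iint d\;\mathrm d\beta\,\mathrm d\beta .$$
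The Euclidean distance used in [1] has negative type, as do the $\ell_1$ and Hamming distances.

**Setup.** The *model* is a distribution $\mu$ on $\mathcal X$, such as the law of $G(Z)$ for a generator $G$. It represents what the receiver knows about the data. The *source* is an unknown member of
$$\mathcal P_\kappa=\{P:\mathrm{KL}(P\|\mu)\le\kappa\},\qquad\kappa\ge1 .$$
An $R$-bit codec, for an integer $R\ge1$, maps $X\sim P$ to one of $2^R$ messages. It then maps the message to a random reconstruction $\hat X$, whose law we denote by $\hat P$. Its *realism error* is $W_d(P,\hat P)$.

**Plain codecs.** A *plain* codec is a partition of $\mathcal X$ into at most $2^R$ cells $A_w$ of positive probability. The encoder sends the index $w$ of the cell containing $X$, and the decoder samples from $\mu_{A_w}$. If $\mu$ is the law of $G(Z)$, the codec has the form $G\circ B\circ E$ of [1], with $B$ sampling $Z$ given $G(Z)\in A_w$. It preserves the distribution exactly when $P=\mu$. We define
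$$\rho(R,\kappa)=\inf_{\text{plain codecs}}\ \sup_{P\in\mathcal P_\kappa}W_d(P,\hat P).$$
In [1], the latent code is forced to follow the prior under the true source, which gives $\hat P=\mu$. Here it follows the prior under the model. The frequencies of the messages can therefore track the source.

**Benchmarks.** An *assisted* codec has unlimited shared randomness, an arbitrary stochastic decoder, and a stochastic encoder that may depend on $P$. Only the decoder and the law of the shared randomness are fixed in advance. We write $\rho^+(R,\kappa)\le\rho(R,\kappa)$ for the best worst-case realism error of such codecs.

For distortion we use the perfect-realism distortion-rate function [2, 3],
$$D_P(R)=\inf\{\mathbb E\,d(X,Y):X\sim P,\ Y\sim P,\ I(X;Y)\le R\}.$$
It is a lower bound for every $R$-bit codec that preserves $P$ exactly, even one that is designed for $P$ and uses shared randomness.

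## 3 Repairing a generative model with bits

**The obstruction.** Let $\operatorname{sep}(N,s)$ be the supremum of all $r>0$ for which there are more than $N$ sets, each of $\mu$-probability at least $2^{-s}$, at pairwise distance at least $r$. It is zero if there is no such $r$. This is Gromov's separation distance [13, 14]. A source in $\mathcal P_\kappa$ can place mass $1/t$ on any set of probability $2^{-t\kappa}$, which leads to the *separation profile*
$$S(R,\kappa)=\sup_{t\ge1}\frac{\operatorname{sep}(t2^R,\,t\kappa)}{t}. \tag{1}$$

**Proposed method.** We build the cells one at a time. In the region not yet covered, we choose a set $K$ whose neighborhood is as small as possible relative to a low power of the probability of $K$. Minimality forces subsets of $K$ to grow very quickly under enlargement, so $K$ is concentrated. The set $K$ may be far too small to serve as a cell. Its neighborhood, however, is large, because otherwise there would be too many separated sets. We prune this neighborhood until it inherits the concentration of $K$, and take the result as the next cell.

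**Guarantees.** For $\varepsilon\in(0,1]$, put
$$R'=R+\big\lceil\log(\kappa R^4/\varepsilon^4)\big\rceil+37,\qquad L(R,\kappa)=\Big(1+\frac R\kappa\Big)\frac{\log(2+\kappa)}{\log(2+\kappa/R)}, \tag{2}$$
and
$$e=700\,L(R',\kappa)\,S(R,\kappa)+\varepsilon\Delta . \tag{3}$$

**Theorem 1.** *Let $\mu$ be any distribution on $\mathcal X$, and let $R\ge1$, $\kappa\ge1$ and $\varepsilon\in(0,1]$. Then*
$$\rho(R,\kappa)\ \ge\ \rho^+(R,\kappa)\ \ge\ \tfrac14S(R+1,\kappa). \tag{4}$$
*Conversely, there is a plain $R'$-bit codec such that, for all $P\in\mathcal P_\kappa$,*
$$W_d(P,\hat P)\ \le\ \sum_wP(A_w)\,W_d(P_{A_w},\mu_{A_w})\ \le\ e . \tag{5}$$
*If $d$ has negative type, the same codec satisfies, for all $P\in\mathcal P_\kappa$,*
$$\mathbb E\,d(X,\hat X)\ \le\ D_P(R')+(5+2R'/\kappa)\,e . \tag{6}$$

The proof is in Appendix A. The factor $L$ is increasing in its first argument, and for $0<a<1$,
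$$L(R,\kappa)\le 2/a\ \ \text{if } R\le\kappa^{1-a},\qquad L(R,\kappa)\le2+2\log R\ \ \text{if } R\le\kappa .$$
Thus, when $R'\le\kappa^{1-a}$, the bounds (4) and (5) match up to a constant factor, the rate shift in (2), and the term $\varepsilon\Delta$. No dimension appears, and no smoothness of the model or generator is assumed.

The middle term of (5) gives realism even against a critic who sees the message. By (6), the encoder needs no separate optimization for distortion.

**Sources outside the range of the generator.** The data may have infinite relative entropy with respect to a GAN or an autoencoder. Changing the encoder handles this case.

**Theorem 2.** *The decoder of Theorem 1 can be paired with a deterministic encoder, independent of the source, that has the following property. For every distribution $P$ on $\mathcal X$, with $\omega=\inf_{Q\in\mathcal P_\kappa}W_d(P,Q)$,*
$$W_d(P,\hat P)\le3\omega+(5+4R'/\kappa)\,e .$$
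*If $d$ has negative type, then also $\mathbb E\,d(X,\hat X)\le D_P(R')+5\omega+(9+6R'/\kappa)\,e$.*

The proof is in Appendix B. The rate-independent error $W_d(P,\mu)$ of [1, Theorem 1] is replaced by two terms. One is the distance from the data to the best reweighting of the model, and the other depends on the rate. This second codec need not preserve $\mu$ exactly.

## 4 Shared randomness and training samples

A receiver could also correct its model by collecting data. Let $\rho_{\rm learn}(k,\kappa)$ be the minimax expected $W_d$-error for estimating $P\in\mathcal P_\kappa$ from $k$ independent samples, with $\mu$ known.

**Theorem 3.** *In the setting of Theorem 1,*
$$\rho^+(R',\kappa)\le21\,S(R,\kappa)+\varepsilon\Delta, \tag{7}$$
*and*
$$\rho_{\rm learn}(2^R,\kappa)\ge\tfrac14S(R+2,\kappa),\qquad \rho_{\rm learn}\big(\lceil2^R/\varepsilon^2\rceil,\kappa\big)\le\rho(R,\kappa)+\varepsilon\Delta . \tag{8}$$

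The proof is in Appendix C. By (4) and (7), the separation profile describes assisted codecs at all rates, with no factor $L$. Combining (5) and (8) gives, for $R\ge3$,
$$\rho(R',\kappa)\le C\,L(R',\kappa)\,\rho_{\rm learn}(2^{R-2},\kappa)+\varepsilon\Delta .$$
Together with the second bound in (8), this yields an exchange rate between compression and generative modeling. Where $L$ is bounded, a codec with $R$ bits and no data achieves the same worst-case realism as the best learner with $2^R$ samples. The comparison holds up to constant factors, logarithmic shifts in $R$, and the term $\varepsilon\Delta$.

## 5 Sharpness and examples

**The factor $L$ is necessary.** Its order cannot be improved at any $(R,\kappa)$, even if one allows far more extra bits than in (2).

**Theorem 4.** *For all $R\ge1$, $\kappa\ge1$ and $R_1\ge1$, there is a model on a finite metric space with*
$$S(R,\kappa)\le C\Delta/L(R,\kappa)$$
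*for which every $R_1$-bit codec with a source-independent encoder has realism error at least $\Delta/100$ on some $P\in\mathcal P_\kappa$. This holds even with shared randomness.*

The proof is in Appendix D. Taking $R_1=R'$ and $\varepsilon=1/200$ shows that (5) fails if $L$ in (3) is replaced by a function of smaller order.

**Lipschitz generators.** Let $Z$ be uniform on $[0,1]^m$, and let $G$ be $\lambda$-Lipschitz for the Euclidean norm. Then
$$S(R,\kappa)\le C\lambda\min\{\sqrt\kappa,\ \sqrt m\,2^{-R/m}\}.$$
The first bound follows from Gaussian concentration on the cube. The second follows from the pigeonhole principle with $\lfloor2^{R/m}\rfloor^m$ subcubes, and has the rate dependence found in [1].

**A power-law spectrum.** Let $\mu$ be uniform on $\prod_{j\le m}\{0,j^{-1/2}\}$ with Euclidean distance, and let $R\le\kappa\le2^{-10}m$. Then both $\rho(R,\kappa)$ and $\rho^+(R,\kappa)$ have order $\sqrt{\log(2\kappa/R)}$.

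For the upper bound, send the first $R$ coordinates and couple the others sequentially. By Pinsker's inequality and the chain rule, coordinate $j$ disagrees with a probability $p_j$ satisfying $\sum p_j^2\le\kappa$. The expected squared distance is then $\sum_{j>R}p_j/j\le C\log(2\kappa/R)$.

For the lower bound, consider the blocks of coordinates $[2^i,2^{i+1})$ with $128R\le2^i\le2^9\kappa$. There are at least $\log(2\kappa/R)$ such blocks. By the Gilbert–Varshamov bound, each carries a code with more than $2^{R+11}$ words and relative distance at least $1/4$. Let the $v$-th set consist of the points that show the $v$-th word in every block. Each block adds at least $1/8$ to the squared distance between two sets. Now apply (4) with $t=2^{10}$.

## 6 Related work

Distribution-preserving compression and its extensions are studied in [1–6]; see [7] for a recent account. The coding theorems in [2–6] assume that the source law is known. Resampling within a cell is a standard device in this literature. Channel simulation [8, 9] handles a mismatched reference distribution by paying for the relative entropy in rate, and it underlies diffusion-based compression [10]. We use its simplest form, rejection sampling, for (7). Mismatch has also been studied for distortion alone [15, 16]. We know of no earlier characterization of the realism error under mismatch at rates below $\kappa$.

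The link between transportation inequalities and concentration is due to Marton [11] and to Bobkov and Götze [12]. The separation of two sets controls concentration [13, 14]. Inequality (5) extends this to many sets, with a partition in place of a single concentrated measure.

The closest decomposition theorem is Austin's [17]. It writes a measure on a Hamming product, apart from a small remainder, as a mixture of concentrated measures whose number is controlled by total correlation. Theorem 1 needs no product structure and comes with a converse. It does not imply Austin's theorem, because $L$ is unbounded when $R$ and $\kappa$ are proportional. Oveis Gharan and Trevisan [18] prove a related partition theorem for graph conductance, with a loss polynomial in the number of parts.

Minimax Wasserstein estimation has been studied through covering and packing numbers [19]. Koehler, Lee and Vuong [20] show that about $k$ samples suffice to initialize a sampler for a mixture of $k$ rapidly mixing components. The bounds (8) instead concern a relative entropy ball around an arbitrary model.

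Several proof ideas have precedents. Choosing a subset of minimal relative growth is modeled on Petridis's proof of Plünnecke's inequality [21]. Doubly logarithmic losses from growth arguments appear in work of Seymour [22] and Indyk [23]. The doubly exponential product measure in Theorem 4, and the form of its isoperimetric inequality, come from Andoni, Croitoru and Pătraşcu [24]; we prove the version that we need. The encoder of Theorem 2 is a minimum distance rule in the manner of Yatracos [25].

## 7 Conclusion

When the message is much shorter than the model's error in bits, the attainable realism is set by the separated subpopulations of the model. A fixed partition with resampling then performs, up to the stated tolerances, as well as a codec with shared randomness and an informed encoder. It also performs as well as a learner with exponentially many samples.

Three questions remain. Our construction is not efficient, and its constants are not optimized. The example in Theorem 4 uses the maximum norm, so a smaller factor may hold for Euclidean distance. At rates far above $\kappa$, Theorem 4 shows that separation alone does not determine the error of plain codecs, and a finer invariant is needed.

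## A Proof of Theorem 1

### A.1 The lower bound

Fix the decoder of an assisted codec. For each message, average its output law over the shared randomness, and let $\xi$ be the sum of these $2^R$ laws. Then $\xi$ has mass $2^R$, and $\hat P\le\xi$ for every source and encoder.

Take $t\ge1$ and more than $t2^{R+1}$ sets $B_j$ of probability at least $2^{-t\kappa}$, at pairwise distance at least $r>0$. The functions
$$f_j=(r/2-d(\cdot,B_j))_+$$
are 1-Lipschitz, and at most one of them is nonzero at any point. Hence $\sum_jf_j\le r/2$, and some $j$ has $\int f_j\,\mathrm d\xi\le r/(4t)$.

By convexity of relative entropy, $P=(1-1/t)\mu+\mu_{B_j}/t$ lies in $\mathcal P_\kappa$. Since $\mathbb E_Pf_j\ge r/(2t)$, we get $W_d(P,\hat P)\ge r/(4t)$. This proves (4).

### A.2 Two lemmas

Fix $\sigma>S(R,\kappa)$. Let $T$ be the least power of two with $T\ge256R/\varepsilon$, and set
$$N=T2^R,\qquad n=\log N,\qquad r(s)=\sigma s/\kappa,\qquad\mathcal D=\{\kappa,2\kappa,4\kappa,\dots,T\kappa\}.$$
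Then $9\le n\le9T/256$, $|\mathcal D|\le T$, and $2T^4\kappa2^R\le2^{R'}$. Definition (1) gives the following property.

> $(\ast)$ For $\kappa\le s\le T\kappa$, any family of sets of probability at least $2^{-s}$ at pairwise distance at least $r(s)$ has at most $N$ members.

**Lemma 1.** *Let $\mu(V)>0$, and let $\mathcal S\subset[\kappa,T\kappa]$ have $J$ elements. There is $V'\subset V$ with $\mu(V')\ge\mu(V)/2$ such that*
$$\mu(B^{r(s)}\cap V')\ge\frac{\mu(V)}{2NJ}$$
*whenever $s\in\mathcal S$, $B\subset V'$ and $\mu(B)\ge2^{-s}$.*

*Proof.* Start with $V'=V$. While some pair $(s,B)$ violates the conclusion, delete $B^{r(s)}$ from $V'$. The sets $B$ used with a given $s$ are at pairwise distance at least $r(s)$. By $(\ast)$ there are at most $NJ$ deletions, and each removes mass less than $\mu(V)/(2NJ)$. ∎

**Lemma 2.** *Let $\nu$ be a distribution, let $g\ge0$ be bounded, and let $\psi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. Suppose that $\nu(g\ge y)\ge2^{-b}$ implies $y\le\psi(b)$ for all $y>0$ and $b\ge0$. Then*
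$$\mathbb E_Qg\le\psi\big(2\,\mathrm{KL}(Q\|\nu)+2\big)$$
*for every $Q$ with $\mathrm{KL}(Q\|\nu)<\infty$.*

*Proof.* Put $\zeta(x)=-\log\nu(g\ge g(x))$. Then $g\le\psi(\zeta)$ almost everywhere. Moreover $\nu(\zeta\ge z)\le2^{-z}$, so $\mathbb E_\nu2^{\zeta/2}\le2$. The variational formula for relative entropy gives $\mathbb E_Q\zeta/2\le\mathrm{KL}(Q\|\nu)+1$. Jensen's inequality finishes the proof. ∎

### A.3 Constructing one cell

Put $q=2+\kappa/n$ and $\ell(b)=1+\log b/\log q$.

**Lemma 3.** *Let $\mu(U)=2^{-u}$ with $u\le T\kappa/4$. Put $s_0=u+10n+3\kappa$, $r=r(s_0)$, and*
$$\psi(b)=8r\,\ell(\min\{b+4,3n\})+\frac{2\sigma b}\kappa+\frac{2\Delta b}{T\kappa}.$$
*There is $A\subset U$ with $\mu(A)\ge\mu(U)/(8N)$ such that, for every distribution $Q$,*
$$W_d(Q,\mu_A)\le2\psi\big(2\,\mathrm{KL}(Q\|\mu_A)+3\big).$$

*Proof.* The bounds on $n$ and $T$ give $\kappa\le s_0\le T\kappa$.

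**Step 1: a small concentrated set.** Apply Lemma 1 to $U$ with $\mathcal S=\{s_0\}$, obtaining $U'$. Call $B\subset U'$ *admissible* if $\mu(B)\ge2^{-s_0}$, and put $h(B)=\mu_U(B^r)$. Admissible sets satisfy $1/(2N)\le h(B)\le1$, and $U'$ is admissible. Set
$$\theta=\frac1{2q}\le\frac14,\qquad\delta=2^{-3n\theta}(1-2^{-\theta})<\frac16 .$$
Choose an admissible $K$ that minimizes $h(K)/\mu(K)^\theta$ to within a factor $1+\delta$. Comparison with $U'$ gives $\mu(K)\ge\mu(U')(4N)^{-1/\theta}$. Therefore
$$\log\frac1{\mu(K)}\le u+1+2q(n+2)\le u+6n+3\kappa .$$
Every $B\subset K$ with $\mu_K(B)\ge2^{-3n}$ is thus admissible, and satisfies
$$h(B)\ge\frac{\mu_K(B)^\theta\,h(K)}{1+\delta}. \tag{9}$$

Suppose that $B\subset K$ has $\beta=\mu_K(B)\in[2^{-3n},1/2]$. Put $B'=K\setminus B^{2r}$ and $\beta'=\mu_K(B')$. If $\beta'<1/2$, then $\mu_K(B^{2r})>1/2$. Otherwise (9) applies to both $B$ and $B'$. Their $r$-neighborhoods are disjoint subsets of $K^r$, so $\beta^\theta+(\beta')^\theta\le1+\delta$. By the choice of $\delta$,
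$$\mu_K(B^{2r})=1-\beta'\ge1-(\beta')^\theta\ge\beta^\theta-\delta\ge\beta^{2\theta}=\beta^{1/q}.$$

Each enlargement by $2r$ therefore divides $\log(1/\beta)$ by at least $q$, until the measure exceeds $1/2$. If $\mu_K(B)\ge2^{-b}$ with $1\le b\le3n$, this takes at most $\ell(b)$ steps. Two sets of measure greater than $1/2$ intersect. Hence any $B_1,B_2\subset K$ satisfy
$$\mu_K(B_1),\,\mu_K(B_2)\ge2^{-b}\ \Longrightarrow\ d(B_1,B_2)\le4r\ell(b)\qquad(1\le b\le3n). \tag{10}$$

**Step 2: passing to a large set.** Let $V=K^r\cap U$, so that $\mu(V)\ge\mu(U)/(2N)$. Call $B\subset V$ *thin* if $\mu(B)>0$ and $\mu_K(B^r)\le\mu_V(B)/4$. Take a maximal disjoint family of thin sets. It is countable, and its union $B_*$ satisfies $\mu_K(B_*^r)\le1/4$.

The set $K'=K\setminus B_*^r$ has $\mu_K(K')\ge3/4$, and its $r$-neighborhood misses $B_*$. By (9),
$$\mu_V(V\setminus B_*)\ge\frac{h(K')}{h(K)}\ge\frac{(3/4)^\theta}{1+\delta}\ge\frac12 .$$
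Apply Lemma 1 to $V\setminus B_*$ with $\mathcal S=\mathcal D$, and call the result $A$. Then $\mu(A)\ge\mu(V)/4\ge\mu(U)/(8N)$. No subset of $A$ is thin, so
$$\mu_K(B^r)\ge\mu_A(B)/16\qquad(B\subset A). \tag{11}$$

**Step 3: concentration of $A$.** Let $B_1,B_2\subset A$ satisfy $\mu_A(B_1)\ge2^{-b}$ and $\mu_A(B_2)\ge1/2$, where $b\ge1$. We claim that $d(B_1,B_2)\le\psi(b)$.

If $b\le2n+1$, apply (10) to $B_1^r\cap K$ and $B_2^r\cap K$, using (11) and $b+4\le3n$. This gives
$$d(B_1,B_2)\le2r+4r\ell(b+4)\le6r\ell(b+4).$$

If $2n+1<b\le T\kappa/2$, then $\mu(B_1)\ge2^{-(u+n+3+b)}$ and $u+n+3+b\le T\kappa$. Let $s$ be the least element of $\mathcal D$ with $s\ge u+n+3+b$. Then $s\le2s_0+2b$. By the construction of $A$,
$$\mu_A(B_1^{r(s)})\ge\frac1{2N|\mathcal D|}\ge2^{-2n-1}.$$
The first case, applied to $B_1^{r(s)}\cap A$, yields
$$d(B_1,B_2)\le r(s)+6r\ell(2n+5)\le8r\ell(2n+5)+2\sigma b/\kappa\le\psi(b).$$

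If $b>T\kappa/2$, then $\psi(b)\ge\Delta$. This proves the claim.

**Step 4: transportation.** Let $f$ be 1-Lipschitz, with median $c$ under $\mu_A$. Suppose that $\mu_A(|f-c|\ge y)\ge2^{-b}$. Then one of the two tails has measure at least $2^{-b-1}$, and it lies at distance at least $y$ from a set of measure at least $1/2$. By Step 3, $y\le\psi(b+1)$.

Since $\psi$ is concave and nondecreasing, Lemma 2 gives
$$\mathbb E_Q|f-c|\le\psi\big(2\,\mathrm{KL}(Q\|\mu_A)+3\big),\qquad\mathbb E_{\mu_A}|f-c|\le\psi(3).$$
Adding these inequalities proves the lemma. ∎

### A.4 The partition

Put $U_1=\mathcal X$. While $\mu(U_w)\ge2^{-T\kappa/4}$, take $A_w\subset U_w$ from Lemma 3 and put $U_{w+1}=U_w\setminus A_w$. The final remainder is one more cell; if it is null, merge it into another cell. Each round multiplies the remaining mass by at most $1-1/(8N)$. The number of cells is therefore at most
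$$2NT\kappa\ln2+2\le2NT\kappa\le2^{R'}.$$

Write $\Gamma(P)$ for the sum in (5). Convexity of $W_d$ gives $W_d(P,\hat P)\le\Gamma(P)$.

Fix $P\in\mathcal P_\kappa$. For $x\in A_w$, including the remainder cell, let $u(x)=-\log\mu(U_w)$. Since the sets $U_w$ are nested, $\mu(u\ge y)\le2^{-y}$. Lemma 2 with the identity function gives $\mathbb E_Pu\le2\kappa+2\le4\kappa$. In particular, the remainder has $P$-probability at most $16/T$. The chain rule gives
$$\sum_wP(A_w)\,\mathrm{KL}(P_{A_w}\|\mu_{A_w})\le\kappa .$$

In Lemma 3, use the estimate
$$r\,\ell(\min\{b+4,3n\})\le\frac\sigma\kappa\big[(10n+3\kappa)\,\ell(b+4)+u\,\ell(3n)\big].$$
Averaging over the cells with Jensen's inequality, and bounding the distance on the remainder by $\Delta$, we obtain
$$\Gamma(P)\le16\sigma\big[(3+10n/\kappa)\,\ell(2\kappa+7)+4\ell(3n)\big]+20\sigma+36\Delta/T .$$

Let $L_0=L(n,\kappa)=(1+n/\kappa)\log(2+\kappa)/\log q$. Since $q\le2+\kappa$ and $2\kappa+7\le(2+\kappa)^2$, we have $L_0\ge1$ and
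$$\ell(2\kappa+7)\le3\log(2+\kappa)/\log q .$$
Also,
$$\log(3n)\le\log(3\kappa)+\log(1+n/\kappa)\le2(1+n/\kappa)\log(2+\kappa),$$
so $\ell(3n)\le3L_0$. It follows that
$$\Gamma(P)\le692\,\sigma L_0+\varepsilon\Delta/2 .$$
Since $n\le R'$, taking $\sigma$ sufficiently close to $S(R,\kappa)$ proves (5).

### A.5 Distortion

We can write
$$\Gamma(Q)=\sum_w\sup_f\Big[\int_{A_w}f\,\mathrm dQ-Q(A_w)\,\mathbb E_{\mu_{A_w}}f\Big].$$
The bracket is linear in $Q$ and vanishes at $Q=\mu$. Hence $\Gamma((1-1/t)\mu+Q/t)=\Gamma(Q)/t$ for $t\ge1$. Taking $t=1+\mathrm{KL}(Q\|\mu)/\kappa$ in (5) gives
$$W_d(Q,\hat Q)\le\Gamma(Q)\le e\,\big(1+\mathrm{KL}(Q\|\mu)/\kappa\big). \tag{12}$$

Let $X,Y\sim P$ with $I(X;Y)\le R'$. Pass each through the codec, using independent decoder randomness, to obtain $\hat X$ and $\hat Y$. The conditional law of $X$ given $Y$ has expected relative entropy
$$I(X;Y)+\mathrm{KL}(P\|\mu)\le R'+\kappa$$
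with respect to $\mu$. Since $d(\cdot,Y)$ is 1-Lipschitz, (12) gives
$$\mathbb E\,d(\hat X,Y)\le\mathbb E\,d(X,Y)+(2+R'/\kappa)e .$$
We also have $I(\hat X;Y)\le R'$. The same argument, now conditioning on $\hat X$, gives
$$\mathbb E\,d(\hat X,\hat Y)\le\mathbb E\,d(X,Y)+(4+2R'/\kappa)e .$$

Let $d_w$ be the expected distance between two independent samples from $\mu_{A_w}$. Given the two messages, $\hat X$ and $\hat Y$ are independent. Negative type therefore gives $\mathbb E\,d(\hat X,\hat Y)\ge\sum_wP(A_w)d_w$. On the other hand, $\mathbb E\,d(X,\hat X)\le\sum_wP(A_w)d_w+\Gamma(P)$. Combining these bounds and taking the infimum over $(X,Y)$ proves (6). ∎

## B Proof of Theorem 2

Write $\mu_w=\mu_{A_w}$. For each unordered pair of distinct cells, choose a 1-Lipschitz function attaining $W_d(\mu_v,\mu_w)$. Let $\mathcal F$ consist of these functions, their negatives, and zero, so that $|\mathcal F|\le2^{2R'}$. Define
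$$\phi(x,w)=\max_{f\in\mathcal F}\big(f(x)-\mathbb E_{\mu_w}f\big).$$
The new encoder $E'(x)$ is the least index minimizing $\phi(x,\cdot)$. Let $E$ denote the plain encoder. For any $x$ and $x_0$,
$$W_d(\mu_{E'(x)},\mu_{E(x_0)})\le\phi(x,E'(x))+\phi(x,E(x_0))\le2d(x,x_0)+2\phi(x_0,E(x_0)).$$

The set $\mathcal P_\kappa$ is weakly compact, so some $Q\in\mathcal P_\kappa$ attains $\omega$. Couple $X\sim P$ and $X_0\sim Q$ so that $\mathbb E\,d(X,X_0)=\omega$. Let $F\in\mathcal F$ attain $\phi(X_0,E(X_0))$, and let $Q_F$ be the law of $X_0$ given $F$. Then $\mathbb E\,\mathrm{KL}(Q_F\|\mu)\le\kappa+2R'$, so (12) gives
$$\mathbb E\,\phi(X_0,E(X_0))\le\mathbb E\,\Gamma(Q_F)\le(2+2R'/\kappa)e .$$
We can therefore couple the new reconstruction $\hat X$ of $X$ with the plain reconstruction $\hat X_0$ of $X_0$ so that
$$\mathbb E\,d(\hat X,\hat X_0)\le2\omega+(4+4R'/\kappa)e .$$

The realism bound follows from the triangle inequality through $Q$ and the law of $\hat X_0$, together with (5). For distortion, use
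$$d(X,\hat X)\le d(X,X_0)+d(X_0,\hat X_0)+d(\hat X_0,\hat X)$$
and apply (6) to $Q$. It remains to note that $D_Q(R')\le D_P(R')+2\omega$. To see this, pass both members of a pair feasible for $D_P(R')$ independently through the channel $X\mapsto X_0$. ∎

## C Proof of Theorem 3

**Assisted codecs.** Keep the notation of Appendix A.2. Put $U_0=\mathcal X$. For integers $0\le j<T\kappa/2$, let $V_j\subset U_j$ be given by Lemma 1 with $\mathcal S=\mathcal D$, and put $U_{j+1}=U_j\setminus V_j$. Stop early if a null set is reached. Then $\mu(U_j)\le2^{-j}$. Define
$$\xi=2N|\mathcal D|\sum_j\mu_{V_j},$$
whose total mass $M$ satisfies $1\le M\le2T^3\kappa2^R$.

Suppose that $\mu(B)\ge2^{-b}$ with $0\le b\le T\kappa/4$. The first $\lceil b\rceil+1$ layers cover all but mass $2^{-b-1}$. So for some $j$,
$$\mu(B\cap V_j)\ge\frac{2^{-b-1}}{b+2}\ge2^{-2b-2}.$$
The least $s\in\mathcal D$ with $s\ge2b+2$ satisfies $s\le5\kappa+4b$. Lemma 1 then gives
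$$\xi\big(B^{\sigma(5+4b/\kappa)}\big)\ge1 . \tag{13}$$

Let $f$ be 1-Lipschitz, and let $c$ be the largest number with $\xi(f\ge c)\ge1$. Some probability measure $Q\le\xi$ is supported on $\{f\ge c\}$. If $\mu(f\ge c+y)\ge2^{-b}$, then
$$y\le\sigma(5+4b/\kappa)+4\Delta b/(T\kappa).$$
For $b\le T\kappa/4$ this follows from (13) and the maximality of $c$. For larger $b$ it follows from $y\le\Delta$. By Lemma 2, every $P\in\mathcal P_\kappa$ satisfies
$$\mathbb E_Pf-\mathbb E_Qf\le\mathbb E_P(f-c)_+\le21\sigma+16\Delta/T .$$

The probability measures $Q\le\xi$ form a weakly compact convex set, and the 1-Lipschitz functions form a convex set. The expression $\mathbb E_Pf-\mathbb E_Qf$ is affine and continuous in each variable. By the minimax theorem [26], a single $Q\le\xi$ satisfies $W_d(P,Q)\le21\sigma+16\Delta/T$.

The shared randomness consists of $2^{R'}\ge MT$ independent samples from $\xi/M$. The encoder accepts each sample $x$ with probability $(\mathrm dQ/\mathrm d\xi)(x)$, and sends the first accepted index, or the index 1 if there is none. The decoder outputs that sample. An accepted sample has law $Q$, and the probability that none is accepted is at most $\exp(-T)\le1/T$. The error is therefore at most $21\sigma+17\Delta/T$. Letting $\sigma$ decrease to $S(R,\kappa)$ proves (7).

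**Learning, lower bound.** We use Assouad's method. Let $k=2^R$ and $t\ge1$, and let $0<r<\operatorname{sep}(t2^{R+2},t\kappa)$. Take $4k$ sets of probability at least $2^{-t\kappa}$ at pairwise distance at least $r$, and label them $B_{i,\pm}$ for $1\le i\le2k$. For $v\in\{+,-\}^{2k}$, put
$$P_v=\Big(1-\frac1t\Big)\mu+\frac1{2kt}\sum_i\mu_{B_{i,v_i}}\in\mathcal P_\kappa .$$
Let $g_i=f_{i,+}-f_{i,-}$, with the functions $f_{i,\pm}$ defined as in Appendix A.1. Every signed sum of the $g_i$ is 1-Lipschitz. Indeed, if $x$ and $y$ lie within $r/2$ of two different sets $B$ and $B'$, then
$$(r/2-d(x,B))+(r/2-d(y,B'))\le d(x,y).$$
Thus any estimate $\tilde P$ satisfies $W_d(P_v,\tilde P)\ge\sum_i|\mathbb E_{P_v}g_i-\mathbb E_{\tilde P}g_i|$.

Flipping $v_i$ changes $\mathbb E_{P_v}g_i$ by $r/(2kt)$. It changes the law of $k$ samples by at most $1/2$ in total variation. For uniformly random $v$, the $i$-th term therefore has expectation at least $r/(8kt)$. Summing over $i$ gives $r/(4t)$, which proves the first bound in (8).

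**Learning, upper bound.** Given a plain $R$-bit codec, estimate $P$ by $\sum_w\tilde p_w\mu_{A_w}$, where $\tilde p_w$ is the empirical frequency of $A_w$. With $k$ samples, the expected total variation distance from this estimate to $\hat P$ is at most $\frac12\sqrt{2^R/k}$. Taking $k=\lceil2^R/\varepsilon^2\rceil$ proves the second bound. ∎

## D Proof of Theorem 4

Let $H=\lceil\log(2+\kappa)\rceil$. Let $\pi$ be the distribution on $\{0,\dots,H\}$ with tails
$$\tau_h=\pi(\{h,\dots,H\})=16^{-(2^h-1)} .$$
Then $\sqrt{\tau_h}=\tau_{h-1}/4$ for $1\le h\le H$, and $\pi(h)\ge\frac34\tau_h$ for all $h$. The model is $\mu=\pi^{\otimes m}$ with the maximum norm, so $\Delta=H$. We choose $m$ at the end.

**Isoperimetry.** For $\varphi\ge0$ on $\{0,\dots,H\}$, put $\varphi^*(h)=\max_{|j-h|\le1}\varphi(j)$. We claim that
$$\|\varphi\|_{L^2(\pi)}\le\mathbb E_\pi\varphi^* . \tag{14}$$
Let $c=\varphi(0)$. Let $\eta_h^+$ and $\eta_h^-$ be the positive and negative parts of $\varphi(h)-\varphi(h-1)$, taken to be zero unless $1\le h\le H$. Then
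$$\|\min(\varphi,c)\|_2\le\sqrt{c\,\mathbb E\min(\varphi,c)}\le\mathbb E\varphi+\tfrac12\mathbb E(c-\varphi)_+\le\mathbb E\varphi+\tfrac12\sum_h\tau_h\eta_h^- ,$$
and
$$\|(\varphi-c)_+\|_2\le\sum_h\sqrt{\tau_h}\,\eta_h^+=\tfrac14\sum_h\tau_h\eta_{h+1}^+ .$$
On the other hand, $\varphi^*(h)-\varphi(h)\ge\frac23\eta_h^-+\frac13\eta_{h+1}^+$. Multiplying by $\pi(h)\ge\frac34\tau_h$ and summing proves (14).

Let $B^+$ denote the closed unit neighborhood of a set $B$. Induction on $m$ gives
$$\mu(B^+)\ge\sqrt{\mu(B)} . \tag{15}$$
For the inductive step, let $B_j$ be the slice of $B$ whose last coordinate is $j$. The slice of $B^+$ at $h$ contains $(B_j)^+$ whenever $|j-h|\le1$. Now apply (14) with $\varphi(j)=\pi^{\otimes(m-1)}(B_j)^{1/2}$.

**The separation profile.** Suppose that more than $2^R$ sets of probability at least $2^{-t\kappa}$ are at pairwise distance at least $r>0$. For $j=\lceil r/2\rceil-1$, their closed $j$-neighborhoods are disjoint. By (15), each has probability at least $2^{-t\kappa/2^j}$. Hence $2^j<t\kappa/R$, which implies both $t>R/\kappa$ and $r\le2+2\log(t\kappa/R)$. Therefore, for every $m$,
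$$S(R,\kappa)\le\sup_{t\ge\max\{1,R/\kappa\}}\frac{2+2\log(t\kappa/R)}t\le C\,\frac{\log(2+\kappa/R)}{1+R/\kappa}\le\frac{C\Delta}{L(R,\kappa)} .$$

**The error of a codec.** Run an $R_1$-bit codec with a source-independent encoder on $X\sim\mu$. The coordinates of $X$ are independent, so
$$\sum_iI(X_i;\hat X)\le I(X;\hat X)\le R_1 .$$
Choose $i$ with $I(X_i;\hat X)\le R_1/m$, and let $\nu$ be $\mu$ conditioned on $x_i=H$. Then $\mathrm{KL}(\hat\nu\|\hat\mu)\le R_1/(m\tau_H)$.

Since $\mathrm{KL}(\nu\|\mu)=4(2^H-1)\le24\kappa$, the source $P=\frac{23}{24}\mu+\frac1{24}\nu$ lies in $\mathcal P_\kappa$. The test function $x_i$ shows that $W_d(P,\mu)\ge H/48$. By Pinsker's inequality, $W_d(\hat P,\hat\mu)\to0$ as $m\to\infty$, uniformly over codecs. The triangle inequality now gives
$$W_d(P,\hat P)+W_d(\mu,\hat\mu)\ge H/48-o(1).$$
For sufficiently large $m$, one of these two errors is at least $H/100=\Delta/100$. ∎
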